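# The Number of Observations per Curve Needed to Identify a Functional Adaptive Model

Claude

*Autonomous unpublished manuscript*

**Abstract**

Functional adaptive model estimation (FAME) relates a scalar response to a curve through a sum $F(Z)=f_1(Z_1)+\cdots+f_r(Z_r)$ of smooth functions of linear indices. We determine how many observations per curve are needed to identify the span of the coefficient functions, in the worst case over the distribution of the curves. The indices are assumed to have a positive density on a bounded box. Let $d$ be the least algebraic degree attained by the level sets of $F$ on a set of levels of positive probability. With fewer than $2d$ observations we construct two FAME models that have the same $F$, unrelated coefficient functions and identically distributed data. Under a nondegeneracy condition on $F$, $2d$ noisy observations at random times suffice for normal, Poisson and gamma responses with known dispersion. For two or more nonconstant analytic terms, $d$ is finite exactly when the identity, one exponential or one Weierstrass function transforms all the terms into algebraic functions. Even then, $2d$ is at least the number of non-polynomial terms, and at least $2^s$ when $s$ terms have irrational derivatives. Both bounds are attained. In particular, no fixed number of observations suffices for a sum of two logistic sigmoid terms.

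*Some key words:* Algebraic addition theorem; Functional predictor; Identifiability; Projection pursuit regression; Sparse longitudinal data.

## 1 Introduction

In many regression problems the predictor is a curve that has been measured only a handful of times. James and Silverman (2005) propose the FAME model

$$g\{E(Y\mid X)\}=\sum_{k=1}^r f_k(Z_k),\qquad Z_k=\int_0^1 X(t)\beta_k(t)\,dt, \tag{1}$$

where we have absorbed the intercept into $f_1$. They fit it, with one and with two terms, to a liver study in which a patient may contribute as few as four measurements. Their asymptotic theory treats the curves as known elements of a fixed finite dimensional space. Among the questions they leave open are which conditions on the predictors ensure identifiability, and what can be gained for very sparse data by pooling across subjects. In this article we find the limit of such pooling. We allow infinitely many subjects, each observed $m$ times, and ask for which $m$ the coefficient functions can be recovered.

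For fully observed predictors, Yuan (2011) studies identifiability of additive index models, and Chen *et al.* (2011) obtain polynomial prediction rates in the functional case. For sparse data, Yao *et al.* (2005) estimate the linear model from pooled covariances, which involve only pairs of observations. Work on nonlinear models has generally used more information about the distribution of the curves. James (2002) adopts a Gaussian model, and Radchenko *et al.* (2015) develop an errors-in-variables method for index models. Jiang *et al.* (2014) and Yao *et al.* (2015) estimate the index space under the linearity condition of inverse regression. We are not aware of a published result giving the number of observations that (1) requires without distributional assumptions of this kind.

The closest results come from mixture models. A distribution with $k$ atoms is determined among all distributions by $2k$ moments (Lindsay, 1989). Vandermeulen and Scott (2019) show that groups of size $2k$ are necessary and sufficient to determine every $k$-component nonparametric mixture. When $r\ge2$, however, the indices compatible with a given mean response fill a hypersurface, and counting atoms is of no use. We show that the degree of this hypersurface takes the place of $k$. The additive form of (1) then makes the degree very rigid. Polynomial terms can be added at no cost in observations, provided the largest degree is unchanged. Every other analytic term has a cost, and for most the cost is infinite.

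Section 2 describes the model and defines the degree. Section 3 gives the threshold, the classification of the models for which it is finite, and sharp lower bounds on its size. Examples follow in Section 4 and a discussion in Section 5. Proofs are in the appendix.

## 2 FAME with sparsely observed curves

Let $X$ be a random element of $C[0,1]$ and write $\langle\gamma,X\rangle=\int_0^1\gamma(t)X(t)\,dt$. We call $X$ *regular* if $\|X\|_\infty$ has all moments and $(\langle\gamma_1,X\rangle,\ldots,\langle\gamma_p,X\rangle)$ has a Lebesgue density whenever $\gamma_1,\ldots,\gamma_p\in C[0,1]$ are linearly independent. This excludes failures of identification caused by the curves not varying in some direction.

Let $P_c$ denote the distribution of the response when $g\{E(Y\mid X)\}=c$. The family, its dispersion and the link $g$ are known. An *index model* is a law for $(X,Y)$ under which $X$ is regular and

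$$Y\mid X\sim P_\eta,\qquad \eta=G(\langle\gamma_1,X\rangle,\ldots,\langle\gamma_p,X\rangle),$$

for some $p$, some continuous $\gamma_1,\ldots,\gamma_p$ and some Borel function $G$. The span of the $\gamma_j$ is the *index space* of this representation.

A *FAME model* is an index model with

$$\eta=F(Z),\qquad F(z)=\sum_{k=1}^r f_k(z_k),\qquad Z_k=\langle\beta_k,X\rangle,$$

that satisfies the following standing conditions:

- The continuous functions $\beta_1,\ldots,\beta_r$ are linearly independent.
- The vector $Z$ takes values in a bounded open box $I=I_1\times\cdots\times I_r$ and has a density $\nu$ that is positive on $I$.
- Each term $f_k$ is continuously differentiable on the closure of $I_k$, and $f_k'\ne0$ almost everywhere.

### 2.1 The observations

The data for one subject are

$$Y,\qquad (T_j,X_j^{obs}),\quad X_j^{obs}=X(T_j)+e_j,\qquad j=1,\ldots,m. \tag{2}$$

The times are independent draws from a positive density $\pi$ on $[0,1]$. The errors are independent and identically distributed with mean zero, and may vanish. The times, the errors and $(X,Y)$ are mutually independent. Infinitely many independent subjects reveal the law of (2), which we call the *data law*.

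### 2.2 The level degree

For a real number $c$ put

$$H_c=\{z\in I: F(z)=c,\ \nabla F(z)\ne0\}.$$

Let $d(c)$ be the least total degree of a nonzero real polynomial vanishing on $H_c$, with $d(c)=\infty$ if there is none. The *level degree* of $F$ is

$$d=\operatorname{ess\,inf}\ d\{F(Z)\}.$$

It depends only on $F$ and $I$.

By the coarea formula, $F(Z)$ has a density. Moreover, for almost every $c$ the conditional law $\nu_c$ of $Z$ given $F(Z)=c$ is equivalent to surface measure on the nonempty hypersurface $H_c$. Here and below, "almost every $c$" refers to the law of $F(Z)$. For these $c$, a polynomial vanishes $\nu_c$-almost everywhere if and only if it vanishes on $H_c$. Thus $d(c)\le j$ exactly when the monomials of degree at most $j$ have a singular Gram matrix under $\nu_c$. In particular $d(c)$ is measurable.

## 3 Identification theory

The positive half of our first theorem uses two assumptions.

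**A-1** For every nonzero $v\in\mathbb R^r$, we have $\sum_k v_kf_k'(z_k)\ne0$ for almost every $z\in I$.

**A-2** If a finite signed measure $M$ satisfies $\int P_c\,M(dc)=0$, then $M=0$.

For nonconstant analytic terms, (A-1) says that at most one term is affine. Two affine terms could be merged even if the curves were fully observed. Assumption (A-2) is identifiability of mixtures (Teicher, 1961). For a one-to-one link it holds for the normal, Poisson and gamma families, by uniqueness of Fourier and Laplace transforms. It fails for the Bernoulli family. The negative half of the theorem needs neither assumption.

**Theorem 1** *Let $F$ have level degree $d\le\infty$.*

*(a) Suppose $m<2d$. Take any positive density $\nu$ on $I$ and any $2r$ linearly independent continuous functions $\beta_1,\ldots,\beta_r,\tilde\beta_1,\ldots,\tilde\beta_r$. There are FAME models $\mathbb P$ and $\tilde{\mathbb P}$, with coefficient functions $(\beta_k)$ and $(\tilde\beta_k)$ respectively and with the same $F$ and $\nu$, under which*

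$$(Y,X(t_1),\ldots,X(t_m))$$

*has the same law for all $t_1,\ldots,t_m$. The curves are infinitely differentiable and bounded by a constant. The two laws of $X$ are mutually absolutely continuous, and the two regression functions differ at almost every curve.*

*(b) Suppose $m\ge2d$ and that (A-1) and (A-2) hold. Consider any FAME model with this $F$ and with coefficient functions $\beta_1,\ldots,\beta_r$. Every index model with the same data law has an index space containing $\beta_1,\ldots,\beta_r$. Hence $r$ and the span of the $\beta_k$ are identified, this span being the smallest index space compatible with the data.*

We call $2d$ the *threshold*. Part (a) applies even when the terms and the distribution of the indices are known and there is no measurement error. Both models can be made to satisfy the constraints $\int\beta_k=1$ and $\operatorname{cor}(Z_j,Z_k)=0$ of James and Silverman (2005), since $\nu$ and the coefficient functions are at our disposal.

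The consequence for inference holds for any number of subjects. A confidence interval for the first coefficient function at $t$, with coverage $1-\alpha$ under both models, has length at least $|\beta_1(t)-\tilde\beta_1(t)|$ with probability at least $1-2\alpha$. This difference can be made as large as we please.

We next ask when the threshold is finite. A function $f$ is *algebraic* if $R(z,f(z))=0$, away from any poles of $f$, for some nonzero complex polynomial $R$.

**Theorem 2** *Let $r\ge2$ and let each $f_k$ be real analytic and nonconstant on $I_k$. Then $d<\infty$ if and only if there is a single function $\varphi$, of one of the forms*

$$\varphi(x)=x,\qquad \varphi(x)=e^{\lambda x}\quad(\lambda\in\mathbb C\setminus\{0\}),\qquad \varphi(x)=\wp(x), \tag{3}$$

*such that $\varphi\circ f_1,\ldots,\varphi\circ f_r$ are all algebraic. Here $\wp$ is the Weierstrass function of some lattice. When $d<\infty$, every derivative $f_k'$ is algebraic.*

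The list (3) is classical. It is the list in Weierstrass's theorem on algebraic addition laws (Hancock, 1910; Baro *et al.*, 2019), and Theorem 2 can be viewed as a form of that theorem for level sets. The same three groups appear in Madden and Stanton (1992) and Elekes and Szabó (2012). We give a direct proof because it also yields bounds on the degree.

**Theorem 3** *Under the conditions of Theorem 2, suppose $d<\infty$. Let $n_k$ be the degree of $f_k'$ over the field of rational functions, and put $n=n_1\cdots n_r$. Let $r_1$ be the number of derivatives $f_k'$ that are rational but not polynomial, and $r_2$ the number that are not rational. Then*

$$2d\ \ge\ \max\Big\{nr_1,\ \frac{2n}{\min_kn_k}\Big\}\ \ge\ 2^{r_2}\max(r_1,1)\ \ge\ r_1+r_2. \tag{4}$$

The next two corollaries give the main consequences.

**Corollary 1** *Let $r\ge2$ and let the terms be analytic and nonconstant. The conclusion of Theorem 1(a) holds if $m$ is less than the number of non-polynomial terms. It also holds if $m<2^s$, where $s$ is the number of terms with irrational derivative. Both bounds are attained. On a box with closure in $(0,\infty)^r$, the threshold is $2\lceil r/2\rceil$ for $\sum_k(-1)^k\log z_k$, and it is $2^r$ for $\sum_k\sqrt{z_k}$.*

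**Corollary 2** *Let $r\ge2$.*

*(a) If the terms are nonconstant rational functions and $F=A/B$ in lowest terms, then $d=\max(\deg A,\deg B)$. If also $m\ge2d$ and (A-2) holds, every index model with the same data law satisfies $\eta=F(\langle\beta_1,X\rangle,\ldots,\langle\beta_r,X\rangle)$ almost surely.*

*(b) Suppose the terms are cubic splines with finitely many knots and no constant piece, and one term has degree three on every piece. Then $6\le2d<\infty$.*

## 4 Examples

Table 1 lists some thresholds. The box has closure in $(0,\infty)^r$ and $r\ge2$.

| $F(z)$ | Threshold |
|---|---|
| Polynomial terms with largest degree $D$, at most one affine | $2D$ |
| $\sum_k(-1)^k\log z_k$ | $2\lceil r/2\rceil$ |
| $\sum_k1/z_k$ | $2r$ |
| $\sum_k\sqrt{z_k}$ | $2^r$ |
| $\log z_1-(a/b)\log z_2$, with $a,b$ coprime positive integers | $2\max(a,b)$ |
| $\log z_1-\alpha\log z_2$, with $\alpha$ irrational | $\infty$ |
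| $\log z_1+z_2$ | $\infty$ |
| Nonconstant analytic terms, one of which is $\exp$, $\sin$ or $\tanh$ | $\infty$ |

Table 1: *Observations per curve needed to identify the index space. The numbers are necessary for every response family, and the finite ones are sufficient under (A-2).*

The first four rows follow from the corollaries. For the next two, a level set has the form $z_1=Cz_2^\alpha$, on which $z_1^iz_2^j$ is a multiple of $z_2^{i\alpha+j}$. A polynomial relation exists exactly when two of these exponents coincide. In the seventh row, the term $z_2$ forces $\varphi(x)=x$, because a nonconstant periodic function is not algebraic, and then the logarithm fails the test. In the last row one derivative is not algebraic.

James and Silverman (2005) point out that FAME includes neural networks with one hidden layer. A single sigmoid unit has one-point level sets, so its threshold is two. With a second logistic or $\tanh$ unit, whose coefficient function is independent of the first, the threshold is infinite. For the cubic splines of Corollary 2(b) it is finite, but four or five observations are too few.

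The lower bound does not depend on the curves being infinite dimensional. If the $\beta_k$ and $\tilde\beta_k$ are cubic splines, the construction can be carried out in a finite dimensional cubic spline space, with the spline coefficients of $X$ having a density. This is noted after Lemma 1. The dimension of that space grows with $m$.

## 5 Discussion

A sparse design reveals moments of the indices up to order $m$. Under (A-2) it reveals them conditionally on the mean response. The model is identified when these moments can certify that the indices lie on a level set of $F$, and the certificate is the square of a polynomial vanishing there. Below the threshold, every method needs further assumptions about the curves.

Several limits of these results should be kept in mind.

First, the threshold is a worst case over distributions of $X$, and the distributions in Theorem 1(a) depend on $m$. A Gaussian model, or a known basis of small dimension, can make fewer observations sufficient. Our results therefore do not contradict the asymptotic theory of James and Silverman (2005).

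Second, an infinite threshold does not imply poor prediction when $m$ is large. Let $Z$ and $\tilde Z$ be the two index vectors in our construction. Their conditional moments match, so $E\{F(Z)-Q(\tilde Z)\}^2=E\{F(Z)-Q(Z)\}^2$ for every polynomial $Q$ of degree at most $m/2$. The two values of $\eta$ are therefore within $2\inf_Q\sup_I|F-Q|$ of each other in $L^2(\mathbb P)$, although the coefficient functions may be far apart.

Finally, Theorem 1(b) concerns identification and gives no rate of estimation. For binary responses we have proved only the lower bounds.

## A Proofs

### Proof of Theorem 1

We begin with two lemmas. The first turns equality of moments into equality of all $m$-point distributions. It combines two familiar devices: uniform variables constrained modulo one, and the symmetrization of Minsky and Papert (1969).

**Lemma 1** *Let $\gamma_1,\ldots,\gamma_p\in C[0,1]$ be linearly independent, let $J\subset\mathbb R^p$ be a bounded box and let $m\ge1$. There is a Markov kernel $(K_z)_{z\in J}$, supported on a uniformly bounded set of infinitely differentiable curves, with the following properties.*

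1. *Under $K_z$, $\langle\gamma_k,X\rangle=z_k$ for every $k$.*
2. *For all $t_1,\ldots,t_m$ and every bounded Borel $h$, the expectation of $h(X(t_1),\ldots,X(t_m))$ under $K_z$ is a polynomial in $z$ of total degree at most $m$.*
3. *If $z$ is drawn from a density and $X$ from $K_z$, then $X$ is regular.*

*Proof.* By rescaling the $\gamma_k$ we may assume $J\subset[-1,1]^p$.

We first construct smooth functions $v_{kj}$, $0\le j\le m$, and $v^*_{kj}$, $1\le j\le m+3$, for $k\le p$. They have pairwise disjoint supports and satisfy

$$\langle\gamma_l,v_{kj}\rangle=\langle\gamma_l,v^*_{kj}\rangle=\delta_{kl}.$$

Choose distinct $\tau_1,\ldots,\tau_p\in(0,1)$ such that the matrix $(\gamma_l(\tau_i))$ is invertible. For each function required, take $p$ nonnegative smooth bumps of integral one, with the $i$th supported close to $\tau_i$. Take all the bumps to have disjoint supports. The matrix of inner products of each group of $p$ bumps with the $\gamma_l$ is then invertible, so a linear combination of the group has the required inner products.

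Independently for each $k$, draw independent uniform variables $U_{k1},\ldots,U_{km}$ on $[0,1)$. Let $U_{k0}$ be the fractional part of $z_k-\sum_{j\ge1}U_{kj}$. Whatever the value of $z_k$, any $m$ of these $m+1$ variables are independent and uniform. The number

$$S_k=z_k-\sum_{j=0}^mU_{kj}+m+2 \tag{5}$$

is an integer in $[1,m+3]$. Given the uniform variables, draw $(B_{k1},\ldots,B_{k,m+3})$ uniformly from the binary vectors with sum $S_k$. Put

$$X=\sum_{k=1}^p\Big\{\sum_{j=0}^mU_{kj}v_{kj}+\sum_{j=1}^{m+3}\Big(B_{kj}-\frac{m+2}{m+3}\Big)v^*_{kj}\Big\}+V,\qquad V=\sum_{j\ge1}\epsilon_j\xi_jw_j.$$

Here the $w_j$ are polynomials with dense span in the orthogonal complement of the $\gamma_k$ in $L^2[0,1]$. The $\xi_j$ are uniform on $[-1,1]$ and independent of each other and of everything else. The $\epsilon_j>0$ satisfy $\sum_j\epsilon_j\|w_j\|_{C^j}<\infty$. The curves are smooth and uniformly bounded, and (5) gives property 1.

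For property 2, condition on $V$. By disjointness of the supports, the values $X(t_1),\ldots,X(t_m)$ depend on $a_k$ of the variables $U_{kj}$ and $b_k$ of the variables $B_{kj}$, where $\sum_k(a_k+b_k)\le m$. Given all the uniform variables, a specified pattern of the $b_k$ binary variables containing $i$ ones has probability

$$\frac{(S_k)_i\,(m+3-S_k)_{b_k-i}}{(m+3)_{b_k}},$$

where $(x)_i$ is the falling factorial. This is a polynomial of degree $b_k$ in $S_k$.

Substitute (5) and expand. Each resulting term is a power of $z_k$, of order at most $b_k$, times a monomial in at most $b_k$ of the $U_{kj}$. Counting also the $a_k$ variables that enter $h$, at most $m$ uniform variables from block $k$ occur in the term. Their joint law does not depend on $z$. The expectation is therefore a polynomial of total degree at most $\sum_kb_k\le m$.

For property 3 it is enough to consider linearly independent lists of the form $\gamma_1,\ldots,\gamma_p,\alpha_1,\ldots,\alpha_l$. The vectors $(\langle\alpha_i,w_j\rangle)_{i\le l}$, $j\ge1$, span $\mathbb R^l$, since otherwise a nontrivial combination of the $\alpha_i$ would lie in the span of the $\gamma_k$. Hence $(\langle\alpha_i,V\rangle)_{i\le l}$ has a density, and so does $(\langle\alpha_i,X\rangle)_{i\le l}$ given $z$. Since $z$ has a density, so does the whole vector. $\square$

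If the $\gamma_k$ are cubic splines, we may instead take the bumps to be cubic B-splines and work in a finite dimensional spline space containing them and the $\gamma_k$. Let the $w_j$ be a basis of the orthogonal complement of the $\gamma_k$ in that space. Properties 1 and 2 are unchanged, and the last argument shows that $X$ has a density in the space.

**Lemma 2** *If $m<2d$, then for almost every $c$ there is a positive density $\mu_c$ on $I$ with the same moments as $\nu_c$ up to total degree $m$. It can be chosen measurably in $c$.*

*Proof.* Let $Q$ be a nonzero polynomial that is nonnegative on $I$ and vanishes on $H_c$. We claim that $\deg Q\ge2d(c)$.

Write $Q=S^2R$, where $S$ and $R$ are real and $R$ is square-free. By continuity $R\ge0$ on $I$, so $\nabla R$ vanishes at every zero of $R$ in $I$. Because $R$ is square-free, the algebraic set $\{R=0,\nabla R=0\}$ has dimension at most $r-2$, and it is empty if $r=1$. It therefore has zero surface measure. Thus $S$ vanishes almost everywhere on $H_c$, and hence everywhere on it. This proves the claim.

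Let $\mathbf M(z)$ be the vector of nonconstant monomials of degree at most $m$, and put $\mathbf M_c=\int\mathbf M\,d\nu_c$. For $\lambda\ne0$, the polynomial $\lambda^T(\mathbf M-\mathbf M_c)$ is positive somewhere on $I$. Otherwise its negative would be nonnegative on $I$ with $\nu_c$-mean zero, which contradicts the claim because $m<2d\le2d(c)$.

It follows that the strictly convex function

$$\lambda\mapsto\log\int_I\exp\{\lambda^T(\mathbf M(z)-\mathbf M_c)\}\,dz$$

tends to infinity along every ray. It therefore has a unique minimizer $\lambda_c$. Its gradient vanishes there, so $\mu_c\propto\exp(\lambda_c^T\mathbf M)$ has the required moments. By the inverse function theorem $\lambda_c$ is a continuous function of $\mathbf M_c$, which gives measurability. $\square$

*Part (a).* Apply Lemma 1 to $\beta_1,\ldots,\beta_r,\tilde\beta_1,\ldots,\tilde\beta_r$, with $J=I\times I$. Define the two models by

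$$\begin{aligned}
\mathbb P:&\quad Z\sim\nu,\quad \eta=F(Z),\quad \tilde Z\mid Z\sim\mu_\eta,\\
\tilde{\mathbb P}:&\quad \tilde Z\sim\nu,\quad \eta=F(\tilde Z),\quad Z\mid\tilde Z\sim\mu_\eta.
\end{aligned}$$

In both, draw $X\sim K_{(Z,\tilde Z)}$ and $Y\sim P_\eta$ independently given $(Z,\tilde Z)$.

By property 1, $Z_k=\langle\beta_k,X\rangle$ and $\tilde Z_k=\langle\tilde\beta_k,X\rangle$. The pair $(Z,\tilde Z)$ has a positive density on $I\times I$ under both models. Hence both are FAME models of the stated form, and the two laws of $X$ are mutually absolutely continuous. Level sets of $F$ are Lebesgue null, so $F(Z)\ne F(\tilde Z)$ almost surely.

The variable $\eta$ has the same law under both models. Given $\eta=c$, the pair $(Z,\tilde Z)$ has law $\nu_c\otimes\mu_c$ under the first and $\mu_c\otimes\nu_c$ under the second. These laws have the same moments up to degree $m$. By property 2, the conditional laws of $(X(t_1),\ldots,X(t_m))$ agree. Given $\eta=c$, the response is independent of $X$ and has law $P_c$ under both models. This proves (a).

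*Part (b).* Let $\mathbb P$ be the FAME model and $\mathbb P'$ an index model with the same data law. Under both, define $Z_k=\langle\beta_k,X\rangle$, and let $\eta$ be that model's own value of $g\{E(Y\mid X)\}$.

We recover moments from products of repeated measurements, as is done in polynomial errors-in-variables regression (Hausman *et al.*, 1991). For $l\le m$ and bounded $h$, independence and Fubini's theorem give, under either model,

$$E\Big\{h(Y)\prod_{j=1}^l\frac{\beta_{k_j}(T_j)X_j^{obs}}{\pi(T_j)}\Big\}=E\{h(Y)Z_{k_1}\cdots Z_{k_l}\}.$$

By (A-2), the signed measure $E(Z_{k_1}\cdots Z_{k_l};\eta\in dc)$ is therefore the same under both models. Thus $\eta$ has the same law under both, and for almost every $c$,

$$E'\{Q(Z)\mid\eta=c\}=\int Q\,d\nu_c\qquad\text{for all polynomials $Q$ with }\deg Q\le m. \tag{6}$$

Let $\mathcal A$ be a Borel set of levels, of positive probability, on which $d(c)=d$. For $c\in\mathcal A$ choose a nonzero polynomial $Q_c$ of degree $d$ vanishing on $H_c$. The choice can be made measurably by taking the first nonzero column of the projector onto the kernel of the Gram matrix. Applying (6) to $Q_c^2$ gives

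$$Q_\eta(Z)=0\qquad\mathbb P'\text{-almost surely on }\{\eta\in\mathcal A\}. \tag{7}$$

Suppose some $\beta_k$ lies outside the index space $\mathcal S'$ of $\mathbb P'$. Its residual $w$, after orthogonal projection onto $\mathcal S'$, gives a nonzero vector $v=(\langle\beta_l,w\rangle)_{l\le r}$. Let $\xi$ be the vector of inner products of $X$ with a basis of $\mathcal S'+\operatorname{span}(\beta_1,\ldots,\beta_r)$. Under $\mathbb P'$ it has a density, and both $Z$ and $\eta$ are functions of it. Adding $tw$ to $X$ moves $\xi$ along a fixed direction, moves $Z$ by $tv$, and leaves $\eta$ unchanged.

Consider the Borel set of values of $\xi$ at which

$$\eta\in\mathcal A,\qquad Q_\eta(Z)=0,\qquad v^T\nabla Q_\eta(Z)\ne0.$$

On each line in that fixed direction, this set consists of simple zeros of one polynomial, so it is finite. By Fubini's theorem the set is Lebesgue null. With (7), this gives $v^T\nabla Q_\eta(Z)=0$ almost surely on $\{\eta\in\mathcal A\}$ under $\mathbb P'$.

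Now apply (6) to $(v^T\nabla Q_c)^2$. For almost every $c\in\mathcal A$, the polynomial $v^T\nabla Q_c$ vanishes on $H_c$. On $H_c$ the gradient $\nabla Q_c$ is a multiple of $\nabla F$. By (A-1), for almost every $c$ we have $v^T\nabla F\ne0$ almost everywhere on $H_c$. Hence $\nabla Q_c=0$ on $H_c$.

The partial derivatives of $Q_c$ have degree less than $d(c)$, so they must all be the zero polynomial. Then $Q_c$ is a nonzero constant vanishing on a nonempty set, which is a contradiction. $\square$

### Proof of Theorem 2

Each $\varphi$ in (3) has an algebraic addition law, meaning that $\varphi(x+y)$ is algebraic over $\mathbb C(\varphi(x),\varphi(y))$. Also, $\varphi(x+a)$ is algebraic over $\mathbb C(\varphi(x))$ for every constant $a$. We may therefore add constants to the $f_k$ freely.

Suppose first that all the $\varphi\circ f_k$ are algebraic. By the addition law, $R(z,\varphi(F(z)))=0$ for some irreducible polynomial $R$. Since $\varphi\circ F$ is not constant, $R(\cdot,w)$ is a nonzero polynomial for every $w\in\mathbb C$. If $c$ is not a pole of $\varphi$, the real or the imaginary part of $R(\cdot,\varphi(c))$ is a nonzero real polynomial vanishing on $H_c$. Hence $d<\infty$.

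Now suppose $d<\infty$. We proceed in four steps.

*Step 1: a relation with analytic coefficients.* The determinant argument here is of the kind used for separately algebraic functions (Bochner and Martin, 1948, Chapter IX).

Let $\mathcal A=\{c:d(c)=d\}$. Its inverse image under $F$ has positive measure, and it has only countably many isolated points. We can therefore choose $z^0\in I$ such that every $f_k'(z_k^0)$ is nonzero and $F(z^0)$ is an accumulation point of $\mathcal A$. Normalize so that $f_k(z_k^0)=0$, and let $\psi_k$ be the analytic local inverse of $f_k$.

Fix a small $\delta>0$. For $|s|<\delta$ and $u=(u_2,\ldots,u_r)$ with $|u_k|<\delta/r$, the point

$$z(s,u)=\Big(\psi_1\big(s-\textstyle\sum_{k\ge2}u_k\big),\psi_2(u_2),\ldots,\psi_r(u_r)\Big)$$

lies in $H_s$. Let $M_1,\ldots,M_N$ be the monomials of degree at most $d$. For any points $u^1,\ldots,u^N$, the determinant of $[M_i(z(s,u^l))]$ is analytic in $s$ and vanishes for $s\in\mathcal A$. It therefore vanishes identically.

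Over all choices of points, take a minor of largest order that is not identically zero in $s$. Border it with one further monomial and with the row belonging to a variable point $u$. The bordered determinant vanishes identically. Expanding along the new row gives

$$\sum_iq_i(F(z))\,M_i(z)=0\qquad\text{near }z^0. \tag{8}$$

The analytic functions $q_i(s)$ are not all identically zero. Each is a polynomial in finitely many translates $\psi_1(s+\tau)$ with $|\tau|<\delta$.

*Step 2: the derivatives are algebraic.* Fix $|\tau|<\delta$. Since all the determinants above vanish, some nonzero polynomial of degree at most $d$ vanishes at $z(\tau,u)$ for all $u$. For a dense set of $(u_3,\ldots,u_r)$, substituting $z_k=\psi_k(u_k)$ for $k\ge3$ leaves a nonzero polynomial in $(z_1,z_2)$. Normalize its coefficients and let $(u_3,\ldots,u_r)$ tend to zero along a subsequence on which they converge. We obtain a nonzero polynomial relation between $\psi_1(\tau-x)$ and $\psi_2(x)$. No limit is needed if $r=2$.

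The same holds for $\tau=0$, and all these functions are nonconstant. Hence $\psi_1(\tau-x)$ is algebraic over $\mathbb C(\psi_1(-x))$. Replacing $x$ by $-s$ shows that every $q_i(s)$ is algebraic over $\mathbb C(\psi_1(s))$.

From now on we work in the field $\mathcal M$ of complex meromorphic germs at $z^0$. Put $h=\psi_1(F)$. The field generated by $h$ and the $q_i(F)$ has transcendence degree one. By (8), $z_1,\ldots,z_r$ are algebraically dependent over it, so adjoining them gives a field of transcendence degree at most $r$. Therefore $h$ is algebraic over $\mathbb C(z)$.

The partial derivatives of $h$ are then algebraic too, and so is $\partial_kh/\partial_lh=f_k'(z_k)/f_l'(z_l)$ for $l\ne k$. Fixing generic values of the variables other than $z_k$ shows that $f_k'$ is algebraic.

*Step 3: a curve of levels.* Let $C_k$ be the compact Riemann surface with function field $E_k=\mathbb C(z_k,f_k')$. The compositum $E=E_1\cdots E_r\subset\mathcal M$ is the function field of $C=C_1\times\cdots\times C_r$. On $C$ we have the rational one-form

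$$\omega=dF=\omega_1+\cdots+\omega_r,\qquad\omega_k=f_k'(z_k)\,dz_k.$$

Let $\mathcal L\subset\mathcal M$ be the field of germs that are functions of $F$ alone. It is the common kernel of the derivations

$$D_k=\frac{1}{f_k'}\partial_k-\frac{1}{f_1'}\partial_1,$$

each of which maps $E$ into itself. Put $L=E\cap\mathcal L$.

Apply $D_k$ to the monic minimal equation of $h$ over $E$. Since $D_kh=0$, minimality shows that all its coefficients lie in $L$. They are not all constant, so $L\ne\mathbb C$. Any two elements of $L$ have proportional differentials and so are algebraically dependent. As a subfield of $E$, the field $L$ is finitely generated over $\mathbb C$. It is thus the function field of a compact Riemann surface $\Gamma$. An element of $E$ that is algebraic over $L$ is annihilated by every $D_k$, so $L$ is algebraically closed in $E$.

Take a nonconstant $a=\alpha(F)$ in $L$. Then $a_1=\alpha'(F)=\partial_1a/f_1'$ also lies in $L$, and $\omega=da/a_1$. Hence $\omega$ is the pullback of a nonzero meromorphic differential $\omega_\Gamma$ on $\Gamma$. Moreover $f_k'=\partial_ka/a_1$. The field $L(z)$ is algebraic over $\mathbb C(z)$ and is therefore closed under each $\partial_k$. It follows that

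$$E=L(z_1,\ldots,z_r). \tag{9}$$

*Step 4: $\omega_\Gamma$ has no zeros.* Suppose it vanishes at $b\in\Gamma$. By the Riemann–Roch theorem, some nonconstant $a\in L$ has $b$ as its only zero. As a rational function on the smooth projective variety $C$, it vanishes along a prime divisor $\Delta$. The order of vanishing along $\Delta$ restricts to a valuation of $L$ that is positive at $a$, so this valuation is centered at $b$.

Write $\omega_\Gamma=y\,dt$, where $t\in L$ is a local parameter at $b$ and $y\in L$ vanishes at $b$. Both $t$ and $y$ vanish along $\Delta$. Thus $\omega$, as a section of the cotangent bundle of $C$, is holomorphic and zero at a generic point of $\Delta$. But in product coordinates, $\omega$ is holomorphic and zero only where every $\omega_k$ vanishes, and this is a finite set. Since $\Delta$ has dimension $r-1\ge1$, we have a contradiction.

The divisor of a differential on a surface of genus $\kappa$ has degree $2\kappa-2$. A differential with no zeros therefore leaves three possibilities:

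- $\Gamma$ is a sphere and $\omega_\Gamma$ has one double pole, so $\omega_\Gamma=dw$ in a suitable coordinate $w$.
- $\Gamma$ is a sphere and $\omega_\Gamma$ has two simple poles, so $\omega_\Gamma=dw/(\lambda w)$.
- $\Gamma$ is a torus and $\omega_\Gamma$ is holomorphic, so $\omega_\Gamma=d\wp/\wp'$ for a suitable lattice.

Integrating $\omega=dF$, and using the invariance of each of these function fields under translation, we obtain respectively

$$L=\mathbb C(F),\qquad L=\mathbb C(e^{\lambda F}),\qquad L=\mathbb C(\wp(F),\wp'(F)). \tag{10}$$

In each case $\varphi(F)\in E$ is algebraic over $\mathbb C(z)$. Fixing generic values of all variables but $z_k$ shows that $\varphi\circ f_k$ is algebraic near $z_k^0$. The relation extends to $I_k$ by analytic continuation. $\square$

### Proof of Theorem 3

We keep the notation of the last proof and use two standard facts about fields of characteristic zero (Lang, 2002, Chapter VIII).

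- Algebraically independent extensions of an algebraically closed field are linearly disjoint.
- If $L$ is algebraically closed in $L(z)$, the ideal of relations of $z$ over $L$ remains prime over every extension of $L$.

The first fact gives $[E:\mathbb C(z)]=n$.

By (9), $L(z)$ has transcendence degree $r-1$ over $L$. The relations of $z$ over $L$ are therefore generated by one irreducible polynomial $P\in L[x_1,\ldots,x_r]$. By the second fact, $P$ is irreducible over $\mathcal L$.

Since $(F,z_2,\ldots,z_r)$ are local coordinates, $z_2,\ldots,z_r$ are algebraically independent over $\mathcal L$. The relations of $z$ over $\mathcal L$ thus form a prime ideal of height one, which must be generated by $P$. Equation (8) is a nonzero relation of degree at most $d$. Hence

$$\deg P\le d. \tag{11}$$

Let $E_{(j)}$ be the compositum of the $E_k$ with $k\ne j$. The fields $L$ and $E_{(j)}$ are algebraically independent over $\mathbb C$, because $F$ and the $z_k$, $k\ne j$, are local coordinates. By linear disjointness,

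$$\deg_{x_j}P=[E:L(z_k:k\ne j)]\ \ge\ [LE_{(j)}:L(z_k:k\ne j)]=n/n_j.$$

With (11), this proves $2d\ge2n/\min_jn_j$.

Next suppose $r_1\ge1$. Let $k$ be any index for which $f_k'$ is rational with a pole $p_k\in\mathbb C$. Then $E=E_{(k)}(z_k)$ is a field of rational functions in $z_k$. The third case of (10) is impossible, because it would give a nonconstant rational parametrization of a smooth cubic. So $L=\mathbb C(w)$, with $w=F$ or $w=e^{\lambda F}$, and

$$\partial_kw=f_k'\qquad\text{or}\qquad\partial_kw/w=\lambda f_k'.$$

If $w$ had order zero at $z_k=p_k$, both left sides would be regular there. Consequently

$$w=(z_k-p_k)^{e_k}\,\frac{A_k(z_k)}{B_k(z_k)},\qquad e_k\in\mathbb Z\setminus\{0\},$$

where $A_k,B_k\in E_{(k)}[z_k]$ do not vanish at $p_k$. Take norms from $E$ to $\mathbb C(z)$. The norm of $A_k$, evaluated at $p_k$, is the norm of the nonzero element $A_k(p_k)$, and similarly for $B_k$. The norm of $w$ therefore has order exactly $ne_k$ along the hyperplane $z_k=p_k$.

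Clear denominators in $P$ to obtain an irreducible polynomial $\sum_ia_i(x)w^i$ in $\mathbb C[x,w]$. This does not change its degree in $x$. By (9), $E=\mathbb C(z)(w)$, so its degree in $w$ is $n$ and the norm of $w$ is $\pm a_0(z)/a_n(z)$. For each of the $r_1$ indices $k$, the polynomial $(x_k-p_k)^n$ must then divide $a_0$ or $a_n$. These factors are pairwise coprime, so

$$2d\ \ge\ 2\deg P\ \ge\ \deg a_0+\deg a_n\ \ge\ nr_1.$$

This proves the first inequality in (4). The second follows because exactly $r_2$ of the $n_k$ are at least two. The third follows from $2^{r_2}\ge1+r_2$. $\square$

### Proof of Corollary 1

If $d=\infty$, Theorem 1(a) applies for every $m$. Otherwise $r_1+r_2$ is the number of non-polynomial terms and $r_2=s$. By (4), either hypothesis gives $m<2d$.

For the alternating sum of logarithms, the nonzero polynomial

$$\prod_{k\text{ even}}z_k-e^c\prod_{k\text{ odd}}z_k$$

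vanishes on $H_c$ and has degree $\lceil r/2\rceil$. Since $r_1=r$, inequality (4) gives $d\ge\lceil r/2\rceil$.

For the square roots, take the product of $c-\sum_k\epsilon_k\sqrt{z_k}$ over all signs $\epsilon\in\{-1,1\}^r$. It is nonzero and even in each $\sqrt{z_k}$. It is therefore a polynomial in $z$ of degree at most $2^{r-1}$, and it vanishes on $H_c$. Since $r_2=r$, inequality (4) gives $d\ge2^{r-1}$. $\square$

### Proof of Corollary 2

(a) Here $E=\mathbb C(z)$ and $F\in L$. The identity function is transcendental over the periodic fields in (10), so $L=\mathbb C(F)$. The polynomial $P$ is then $A(x)-F\cdot B(x)$, which is irreducible because $A$ and $B$ are coprime. By (11), $d\ge\max(\deg A,\deg B)$. The reverse inequality holds because $A-cB$ vanishes on $H_c$.

The derivation of (6) used (A-2) but not (A-1). Applying it to $(A-cB)^2$ gives $A(Z)=\eta B(Z)$ almost surely under any index model with the same data law. Regularity gives $B(Z)\ne0$ almost surely, so $\eta=F(Z)$.

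(b) The knots divide $I$ into finitely many boxes, on each of which $F$ equals a nonconstant polynomial $F_j$. The polynomial $\prod_j(F_j-c)$ vanishes on $H_c$, so $d<\infty$.

The set $\{z:d(F(z))=d\}$ meets the interior of one of these boxes in positive measure. On that box the level degree of $F_j$ is at most $d$. By part (a) it equals three, so $d\ge3$. $\square$
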